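# Ranking molecular circuit receivers by Shannon capacity in the many-molecule limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Chou compared receiver circuits for molecular communication by a Gaussian lower bound on capacity, and found numerically that a catalytic circuit with negative feedback does best. We ask which circuit does best when the bound is replaced by the Shannon capacity of the discrete molecule counts. The medium is a finite set of voxels from which molecules can escape, and the decoder sees the whole output trajectory. The mean emission rate and the signal power are proportional to a system size that tends to infinity. For circuits with Lipschitz rates and a quadratic Lyapunov function about a positive operating point, we prove that the capacity converges to an explicit water-filling formula. We then match Chou's four circuits as he did, with equal mean outputs and one common value for the degradation and feedback constants. In every such medium, the Gaussian bound puts the feedback circuit first, while the limiting capacity puts plain conversion with degradation first. We also find the largest limiting capacity over our class of circuits at given non-negative uptake and given sensing rate. It is attained by three reactions without feedback.

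## 1 Introduction

The receiver of a diffusion-based molecular link is a set of chemical reactions, called a molecular circuit, that turns signalling molecules $L$ into output molecules $X$. Chou [1] gave a common model for such circuits and compared four of them: reversible conversion (RC), conversion plus degradation (CD), linear catalysis (CAT), and catalysis plus regulation (CATREG). In his numerical example CATREG came first, CD came second, and RC and CAT were close together. The advantage of CATREG was attributed to noise attenuation by negative feedback.

The quantity compared in [1] is the capacity of a Gaussian model. As noted there, it is only a lower bound for the discrete system. An ordering of lower bounds need not be an ordering of capacities. Moreover, the Gaussian model is known to lose information even at large copy numbers, because it merges the births and deaths of $X$ [6, 7, 8]. It is therefore natural to ask whether the ranking is right, and whether some other circuit beats all four.

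We answer both questions in the limit where the emission rate and the power grow in proportion. This scaling leaves the formula of [1] unchanged. Our contributions are:

- We prove a coding theorem and a converse for the discrete system in this limit. They hold for all circuits that are stable in the sense of Section 3.2 (Theorem 1).
- Under the matching conditions of [1], we prove that the Gaussian ranking is always CATREG > CD > RC = CAT. The ranking by limiting capacity is always CD > CATREG > RC = CAT (Theorem 2).
- We determine the best stable circuit for a given non-negative uptake and a given sensing rate. We also show that feedback from $X$ affects the limiting capacity only through the operating point and the mean reaction rates (Theorem 3).

Sections 2 and 3 describe the medium, the transmitter and the receiver, and Section 4 combines them. Section 5 computes gain-to-noise ratios, and Section 6 proves the capacity formula. The receivers are compared in Section 7. Section 8 discusses related work and Section 9 concludes.

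## 2 Modelling the medium and the transmitter

### 2.1 Transmission medium

The medium is a finite set of voxels. Each signalling molecule moves from voxel $i$ to voxel $l$ at rate $d_{il}\ge0$, and escapes from voxel $i$ at rate $e_i\geq0$. The transmitter and the receiver occupy distinct voxels $T$ and $R$. Throughout, we assume that every voxel can be reached from $T$, and that a molecule in any voxel can eventually escape. No symmetry is assumed, so flows and one-way membranes are allowed.

The mean counts evolve by the matrix $H$ defined by
$$(H^\top v)_i=\sum_l d_{il}(v_l-v_i)-e_iv_i .$$
This matrix is Hurwitz. We write $\mathbf 1_i$ for the $i$-th unit vector.

### 2.2 Transmitter

Let $\Omega\ge1$ be the system size. The emission rate is
$$u(t)=\Omega c+\sqrt\Omega\,w(t)\ge0 ,$$
where $c>0$ is fixed and $w$ carries the message. As in [1], the transmitter has no noise of its own. By time $t$ it has released $\lfloor\int_0^tu\rfloor$ molecules into voxel $T$. We call the fractional part of this integral the *phase*.

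### 2.3 Diffusion only subsystem

Let $t_R$ be the time at which a molecule first reaches $R$. For $s=i\omega$, define
$$v_l(s)=\mathbb E_l[e^{-st_R};\,t_R<\infty],\qquad F=v_T,\qquad Y=s+e_R+\sum_ld_{Rl}(1-v_l),$$
where $\mathbb E_l$ refers to a molecule started in voxel $l$. First-step analysis gives
$$v^\top(sI-H)=Y\mathbf 1_R^\top. \tag{1}$$
In the notation of [1], $Y=1/H_{RR}$ and $F=H_{RT}/H_{RR}$.

Let $F_0>0$ and $Y_0>0$ be the values at $\omega=0$. Since $|v_l(i\omega)|\le v_l(0)$,
$$|F|\le F_0,\qquad |Y|\ge\operatorname{Re}Y\ge Y_0. \tag{2}$$
The number $a=cF_0$ is the rate of first arrivals at the receiver, in units of $\Omega$.

Suppose the receiver removes signalling molecules at a net rate $U$, which we call its *uptake*. The steady profile $\bar x_L$ solves $H\bar x_L=U\mathbf 1_R-c\mathbf 1_T$. By (1), its value $\ell$ in the receiver voxel is
$$\ell=(a-U)/Y_0. \tag{3}$$
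If $\ell>0$, the whole profile is positive. The following quantity will be the diffusion noise seen by the receiver.

**Lemma 1.** *We have*
$$S_d(\ell):=\sum_i\bar x_i\Big(\sum_ld_{il}|v_l-v_i|^2+e_i|v_i|^2\Big)=a-c|F|^2+\ell\,(2\operatorname{Re}Y-Y_0). \tag{4}$$

*Proof.* The bracket equals $(H^\top|v|^2)_i-2\operatorname{Re}\big(v_i^*(H^\top v)_i\big)$. By (1), and because $s$ is imaginary, this is $(H^\top|v|^2)_i$, plus $2\operatorname{Re}Y$ when $i=R$. Summing against $\bar x_L$ gives $U-c|F|^2+2\ell\operatorname{Re}Y$. Now use (3). ∎

## 3 General receiver model

A circuit is a finite set of reactions that depend on, and change, only the counts in the receiver voxel. These are the counts of $L$, of $X$, and of any intermediate species.

Let $n\in\mathbb Z_+^m$ list all counts in the medium and the circuit, and put $x=n/\Omega$. Each event $j$ (a hop, an escape or a reaction) has a jump vector $q_j$ and occurs at rate $\Omega W_j(x)$. The subscripts $R$ and $X$ denote the coordinates of $L$ in the receiver voxel and of $X$.

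### 3.1 Example receiver circuits

The five circuits of [1] are listed below, with the rate $W_j$ after each reaction.

| Circuit | Reactions |
|---|---|
| RC | $L\to X$ ($k_+x_R$); $X\to L$ ($k_-x_X$) |
| CD | $L\to X$ ($k_+x_R$); $X\to\emptyset$ ($k_-x_X$) |
| CAT | $L\to L+X$ ($k_+x_R$); $X\to\emptyset$ ($k_-x_X$) |
| CATREG | the reactions of CAT; $L\to\emptyset$ ($k_0x_X$) |
| IFF | $L\to L+X$ ($k_1x_R$); $L\to L+V$ ($k_2x_R$); $X\to\emptyset$ ($k_3x_V$); $V\to\emptyset$ ($k_4x_V$); $X\to\emptyset$ ($k_5x_X$) |

For the incoherent feedforward circuit IFF we require $k_1k_4>k_2k_3$, so that the mean output is positive.

CATREG and IFF each remove one species $Z$ at a rate $k'x_{Z'}$ set by another species $Z'$. Taken literally, this can make a count negative. We use the rate $\min\{k'x_{Z'},\kappa x_Z\}$ with a large constant $\kappa$. It agrees with the rate in [1] near the operating point, and our formulas do not depend on $\kappa$.

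### 3.2 Stable circuits

Put $f(x)=\sum_jq_jW_j(x)+c\mathbf 1_T$. We call a circuit *stable* in the given medium if the following hold.

1. The rates are non-negative and Lipschitz on $\mathbb R_+^m$, and no event can make a count negative.
2. There is an operating point $\bar x$ with positive coordinates and $f(\bar x)=0$. Each $W_j$ is differentiable at $\bar x$, with value $\bar W_j>0$ and gradient $g_j$.
3. There is a positive definite matrix $\Lambda$ with $(x-\bar x)^\top\Lambda f(x)\le-|x-\bar x|^2$ on $\mathbb R_+^m$.

The rates need not be linear. The uptake and the *sensing rate* of the circuit are
$$U=-\sum_{j\text{ in circuit}}q_{j,R}\bar W_j,\qquad k=\ell\sum_{j\text{ in circuit}}g_{j,R}^2/\bar W_j .$$
For a linear circuit, $k$ is the sum of the rate constants of the reactions driven by $L$.

**Lemma 2.** *For all large $\kappa$, the five example circuits are stable.*

*Proof.* Condition 1 is clear, and condition 2 follows from (3). For RC, CD and CAT, the drift $f$ is affine with a Hurwitz matrix, so the Lyapunov equation gives condition 3.

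For the other two circuits, let $p=-H^{-1}(1,\dots,1)^\top>0$ and $\Lambda_0=\operatorname{diag}(1/p_i)$. The symmetric matrix $\Lambda_0H+H^\top\Lambda_0$ has non-negative off-diagonal entries and maps $p$ to a negative vector. It is therefore negative definite.

We extend $\Lambda_0$ to a diagonal matrix $\Lambda$. For CATREG, give $X$ the weight $k_0/(k_+p_R)$, which cancels the cross terms between $X$ and $L$. For IFF the linear drift is block triangular, so successively smaller weights for $V$ and $X$ suffice. This proves condition 3, up to a scalar factor, for the rates without the cap.

Write $z=x-\bar x$ and take $\kappa\bar x_Z>k'\bar x_{Z'}$. The cap adds $\Lambda_{ZZ}z_Z(k'x_{Z'}-\kappa x_Z)^+$ to the left side of condition 3. When this term is positive, it is at most
$$\Lambda_{ZZ}z_Z(k'z_{Z'}-\kappa z_Z)\le\Lambda_{ZZ}k'^2z_{Z'}^2/(4\kappa).$$
It is absorbed when $\kappa$ is large. ∎

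## 4 The complete system

Fix a stable circuit. For $r\ne0$, let $\mathcal E_r$ be the class of reactions that change $n_X$ by $r$. We consider only non-empty classes. Let $N_r(t)$ count the events in $\mathcal E_r$, and put $\lambda_r=\sum_{j\in\mathcal E_r}W_j$ and $\bar\lambda_r=\lambda_r(\bar x)$. Given its initial value, observing the trajectory of $n_X$ is the same as observing all the $N_r$.

Define the scaled state and outputs by
$$z=\frac{n-\Omega\bar x}{\sqrt\Omega},\qquad y_r(t)=\frac{N_r(t)-\Omega\bar\lambda_rt}{\sqrt\Omega}.$$
With $A=\sum_jq_jg_j^\top$ and independent Brownian motions $B_j$, the *limit system* is
$$dz=(Az+\mathbf 1_Tw)\,dt+\sum_jq_j\sqrt{\bar W_j}\,dB_j,\qquad dy_r=\sum_{j\in\mathcal E_r}\Big(g_j^\top z\,dt+\sqrt{\bar W_j}\,dB_j\Big). \tag{5}$$
Condition 3 makes $A$ Hurwitz. In particular the $q_j$ span $\mathbb R^m$, so the stationary covariance $\Sigma$ of $z$ is non-singular.

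On a time block $[0,\tau]$, we collect the initial state and the input in $\theta=(z_0,w)$, with
$$\|\theta\|^2=|z_0|^2/\tau+\int_0^\tau w^2.$$
For the discrete system, $\vartheta$ denotes $\theta$ together with the initial phase. Constants $K$ may change from line to line and never depend on $\Omega$ or $\vartheta$.

**Lemma 3.** *(a) There are $K,\gamma>0$, depending only on the network, such that*
$$\mathbb E|z(t)|^2\le K\Big(1+e^{-\gamma t}|z_0|^2+\int_0^te^{-\gamma(t-t')}w(t')^2dt'\Big). \tag{6}$$

*(b) Let $\theta_\Omega\to\theta$ weakly, with arbitrary phases. Then $(z,y)$ converges in law on $[0,\tau]$ to the solution of (5), and $\mathbb E\sup_t|z(t)|^4$ stays bounded. This part needs only condition 2 and linear growth of the rates.*

*Proof.* We have
$$z(t)=z_0+\int_0^t\Big(\sqrt\Omega f(\bar x+z/\sqrt\Omega)+\mathbf 1_Tw\Big)dt'+\sum_jq_j\mathcal M_j(t)+\varepsilon(t). \tag{7}$$
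Here $|\varepsilon|\le\Omega^{-1/2}$ is the rounding error of the transmitter. The $\mathcal M_j$ are orthogonal martingales with jumps $\Omega^{-1/2}$ and predictable variations $\int W_j(x)\,dt$. Linear growth and differentiability give $|W_j(x)-\bar W_j|\le K|x-\bar x|$.

For (a), let $V=(z-\varepsilon)^\top\Lambda(z-\varepsilon)$. By condition 3, its drift is at most
$$-2|z|^2+K(1+|z|)(1+|w|)\le-\gamma V+K(1+w^2).$$
Integrating gives (6).

Part (b) follows by Kurtz's argument [13, Ch. 11]. The Burkholder and Gronwall inequalities applied to (7) give the fourth moment bound. Hence $x\to\bar x$ uniformly in probability, and the martingale central limit theorem gives $(\mathcal M_j)\Rightarrow(\sqrt{\bar W_j}B_j)$. Also $\sqrt\Omega(W_j(x)-\bar W_j)-g_j^\top z\to0$ uniformly in probability, and $\int_0^tw_\Omega\to\int_0^tw$ uniformly. The solution of a linear integral equation depends continuously on its forcing, which proves the claim. ∎

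## 5 Gain-to-noise ratios

In (5), let $\psi$ be the transfer function from $w$ to $\dot y$, and let $\Xi$ be the transfer function from $(\dot B_j)$ to $\dot y$. The gain-to-noise ratio of the output $y$ is
$$\Gamma(\omega)=\psi^*(\Xi\Xi^*)^{-1}\psi .$$
As $|\omega|\to\infty$, the rational matrix $\Xi\Xi^*$ tends to $\operatorname{diag}(\bar\lambda_r)$. Thus $\Gamma$ is defined apart from finitely many frequencies, which we ignore, and $\Gamma=O(\omega^{-2})$.

The ratio used in [1], which we denote by $\Gamma_G=|\Psi|^2/\Phi_\eta$, is the same expression for the scalar output $z_X$.

Both ratios measure the least noise that can hide a unit input. To make this precise, fix $s=i\omega\ne0$. For a complex vector $h=(h_j)$, define $z$ and the event fluxes $\chi_j$ by
$$\chi_j=g_j^\top z+\sqrt{\bar W_j}\,h_j,\qquad sz=\sum_jq_j\chi_j+\mathbf 1_T .$$
The formula for a least-norm solution gives
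$$\Gamma=\min\Big\{|h|^2:\sum_{j\in\mathcal E_r}\chi_j=0\text{ for all }r\Big\},\qquad\Gamma_G=\min\{|h|^2:z_X=0\}. \tag{8}$$
The first constraint implies the second, so $\Gamma\ge\Gamma_G$.

The jump vectors along a path from $T$ out of the medium sum to $-\mathbf 1_T$. Hence there is a real vector $h^0$, supported on hops and escapes, with $\sum_jq_j\sqrt{\bar W_j}h^0_j=\mathbf 1_T$. It follows that
$$\psi=\Xi h^0,\qquad\Gamma\le|h^0|^2. \tag{9}$$

We can remove the medium from (8). Multiplying its equations by $v^\top$ and using (1) gives
$$Yz_R=F+\nu+\sum_{j\text{ in circuit}}q_{j,R}\chi_j,\qquad\nu=\sum_{j\text{ in medium}}v^\top q_j\sqrt{\bar W_j}\,h_j . \tag{10}$$
By Lemma 1, the least cost of producing a given $\nu$ is $|\nu|^2/S_d(\ell)$. The minimisations below all use the identity
$$\min\Big\{\sum_i|\xi_i|^2/s_i:\ \sum_ib_i\xi_i=F\Big\}=\frac{|F|^2}{\sum_i|b_i|^2s_i}. \tag{11}$$

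**Proposition 1.** *Every stable circuit with uptake $U$ and sensing rate $k>0$ satisfies*
$$\Gamma\le\Gamma_{U,k}:=\frac{|F|^2}{S_d(\ell)+\ell|Y|^2/k},\qquad\ell=\frac{a-U}{Y_0}. \tag{12}$$
*Equality holds if its reactions change $n_X$ by distinct non-zero amounts. If $k=0$, then $\Gamma=0$.*

*Proof.* Restrict the first problem in (8) to those $h$ for which every circuit flux vanishes. The coordinates of $z$ for $X$ and the intermediate species are then zero. Hence $h_j=-g_{j,R}z_R/\sqrt{\bar W_j}$ for each reaction, at total cost $k|z_R|^2/\ell$. Equation (10) becomes $Yz_R-\nu=F$, and (11) gives (12). If $k=0$, the choice $\nu=0$ has zero cost. When each reaction forms its own class, the restriction is exactly the original constraint. ∎

## 6 Information capacity

A code of duration $t$ consists of inputs $w$ with $u\ge0$ and $\int_0^tw^2\le Pt$. The system starts empty, and the decoder sees $n_X$ on $[0,t]$. Let $C_\Omega(P)$ be the supremum of the rates, in nats per unit time, achievable with vanishing average error probability as $t\to\infty$.

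Define the water-filling value
$$\mathcal W(\Gamma,P)=\sup\Big\{\frac1{4\pi}\int\log(1+\Gamma\Phi)\,d\omega:\ \Phi\ge0,\ \frac1{2\pi}\int\Phi\,d\omega\le P\Big\}.$$
With $\phi_\mu(g)=\max_{p\ge0}\{\frac12\log(1+gp)-\mu p\}$, its standard dual form is
$$\mathcal W(\Gamma,P)=\inf_{\mu>0}\Big\{\mu P+\frac1{2\pi}\int\phi_\mu(\Gamma)\,d\omega\Big\}. \tag{13}$$
Up to the normalisation of frequency, the quantity computed in [1] is $C_G(P)=\mathcal W(\Gamma_G,P)$.

**Theorem 1.** *For every stable circuit and every $P>0$,*
$$\lim_{\Omega\to\infty}C_\Omega(P)=C_\infty(P):=\mathcal W(\Gamma,P).$$

Convergence in law is not enough for the converse. We must exclude information carried by the fine structure of the counts, and information carried by rare large inputs. We first treat the limit system, then these two effects, and then long codes.

### 6.1 The limit system on a long block

In this section, block lengths $\tau$ are positive integers.

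**Lemma 4.** *The following hold for system (5).*

*(a) For each $\mu>0$ there are numbers $\Delta_\tau\ge0$ with $\Delta_\tau/\tau\to\frac1{2\pi}\int\phi_\mu(\Gamma)$, such that every law of $\theta$ satisfies $I(\theta;y)\le\mu\mathbb E\|\theta\|^2+\Delta_\tau$.*

*(b) Let $z_0\sim\mathcal N(0,\Sigma)$ be unknown to both ends. Given $0<\mathsf r<\mathcal W(\Gamma,P)$ and $\epsilon>0$, for all large $\tau$ there is a code with $\lceil e^{\mathsf r\tau}\rceil$ codewords, energy at most $P\tau$, and maximal error below $\epsilon$.*

*Proof.* Assign to each input the least energy of a noise shift that has the same effect on $y$. By the Cameron–Martin theorem, the channel is equivalent to parallel unit-noise channels whose power gains are the eigenvalues of this quadratic form. Let $\mathcal K$ be the form on $\theta$, and $\mathcal K^0$ its restriction to $z_0=0$. Let $\mathcal K^s$ be the form on $w$ for the stationary start in (b).

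Let $\mathcal T$ be the compression to $L^2[0,\tau]$ of the Fourier multiplier $\Gamma$. Since $\Gamma$ is bounded and integrable, the Kac–Murdock–Szegő theorem ([15]; [14, Sec. 8.5]) states that
$$\tau^{-1}\operatorname{tr}\phi(\mathcal T)\to\frac1{2\pi}\int\phi(\Gamma)\,d\omega \tag{14}$$
for every non-decreasing Lipschitz $\phi$ with $\phi(0)=0$. We claim that (14) also holds for $\mathcal K^s$ and $\mathcal K^0$. By Lidskii's inequality, it suffices to show that they differ from $\mathcal T$ by $o(\tau)$ in trace norm.

Regard $\Xi$ as a convolution operator on the line. For an interval $I$, let $\Pi_I$ be the projection onto the closure of $\Xi^*L^2(I)$. By (9), $\mathcal K^s$ is the compression of $(h^0)^\top\Pi_{[0,\tau]}h^0$. As $I\uparrow\mathbb R$, the operator $(h^0)^\top\Pi_Ih^0$ increases strongly to the multiplier $\Gamma$. In particular $\mathcal K^s\le\mathcal T$.

Let $\epsilon_i$ be the trace of $\Gamma-(h^0)^\top\Pi_{[-i,i+1]}h^0$ on $L^2[0,1]$. It is finite, and it tends to zero by dominated convergence. Splitting $[0,\tau]$ into unit intervals and using translation invariance gives
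$$\operatorname{tr}(\mathcal T-\mathcal K^s)\le\sum_{i=0}^{\tau-1}\epsilon_{\min(i,\tau-1-i)}=o(\tau).$$

For $\mathcal K^0$, the functions in $\Xi^*L^2[0,\tau]$ are cut off at time $0$ before the projection is formed. Their parts before time $0$ lie in a space of dimension at most $m$. The two projections therefore differ by an operator of rank at most $2m$. Hence $\|\mathcal K^0-\mathcal K^s\|_1\le2m|h^0|^2$, which proves the claim.

For (a), the bound for parallel Gaussian channels gives
$$I(\theta;y)\le\mu\mathbb E\|\theta\|^2+\operatorname{tr}\phi_\mu(\mathcal K).$$
The constant noise shift $h_j=-g_j^\top z_0/\sqrt{\bar W_j}$ cancels the effect of $z_0$ on every flux. Together with (9), this gives $\|\mathcal K\|\le K\tau^2$. By eigenvalue interlacing we may take $\Delta_\tau=\operatorname{tr}\phi_\mu(\mathcal K^0)+m\phi_\mu(K\tau^2)$. The last term is $O(\log\tau)$.

For (b), choose $\mu$ so that water-filling uses power below $P$ and gives a rate above $\mathsf r$. On each eigenvector of $\mathcal K^s$ with eigenvalue $g$, use an independent Gaussian input of variance $(1/(2\mu)-1/g)^+$. By the claim, the mean energy and the mean information density, divided by $\tau$, tend to that power and that rate. Only $O(\tau)$ modes are active, so both variances are $O(\tau)$. Feinstein's lemma with an energy constraint gives the code. ∎

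### 6.2 Inputs of bounded energy

Fix $\tau$. Let $\mathsf P^\Omega_\vartheta$ and $\mathsf P_\theta$ be the laws of $y$ in the discrete and limit systems. Let $\mathsf Q^\Omega$ be the law of $y$ when the $N_r$ are independent Poisson processes of rates $\Omega\bar\lambda_r$, and let $\mathsf Q$ be its Brownian limit.

We use the function
$$\operatorname{kl}(\lambda,\lambda')=\lambda\log(\lambda/\lambda')-\lambda+\lambda'\le(\lambda-\lambda')^2/\lambda'.$$
The relative entropy between two counting process laws is the expected time integral of $\operatorname{kl}$ of their intensities. This follows from the likelihood formula in [16, Ch. VI].

**Lemma 5.** *If $\theta_\Omega\to\theta$ weakly, with arbitrary phases, then $D(\mathsf P^\Omega_{\vartheta_\Omega}\|\mathsf Q^\Omega)\to D(\mathsf P_\theta\|\mathsf Q)<\infty$.*

*Proof.* Extend the rates to $\mathbb R^m$ by taking positive parts of the coordinates. For $j\in\mathcal E_r$, put $p_j=W_j/\lambda_r$ and $\bar p_j=p_j(\bar x)$. Where $\lambda_r=0$, put $p_j=\bar p_j$.

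Given output counts, define a *driven copy* of the network, with state $x'$, as follows. It has the same $\vartheta_\Omega$. Events that leave $n_X$ unchanged occur at their usual rates. At each jump of $N_r$, one reaction $j\in\mathcal E_r$ fires, chosen with probability $p_j(x')$.

Consider three laws of a pair (state path, output path):

- $\mathbb P^\Omega$ is the law of the true system.
- $\mathbb Q^\Omega$ is the law of the copy driven by Poisson counts of rates $\Omega\bar\lambda_r$.
- $\mathbb S^\Omega$ is the law of the copy driven by the counts of the true system.

The last two have the same conditional law of the state given $y$. The chain rule therefore gives
$$D(\mathbb P^\Omega\|\mathbb Q^\Omega)=D(\mathsf P^\Omega_{\vartheta_\Omega}\|\mathsf Q^\Omega)+D(\mathbb P^\Omega\|\mathbb S^\Omega). \tag{15}$$

Lemma 3(b) applies to all three laws. For $\mathbb S^\Omega$, apply it to the doubled network $(x,x')$, in which a pair $j,j'\in\mathcal E_r$ fires together at rate $\Omega W_j(x)p_{j'}(x')$. Call the limits $\mathbb P,\mathbb Q,\mathbb S$.

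To identify them, put $\bar q_r=\sum_{j\in\mathcal E_r}\bar p_jq_j$. Put $\tilde q_j=q_j-\bar q_r$ for $j\in\mathcal E_r$, and $\tilde q_j=q_j$ for all other events. At event $j$, the process $z-\sum_r\bar q_ry_r$ jumps by $\tilde q_j/\sqrt\Omega$. Since $\sum_{j\in\mathcal E_r}\bar p_j\tilde q_j=0$, fluctuations in the total rate of a class drop out of its linearised drift. In all three limits, therefore,
$$dz=\Big(\sum_j\tilde q_jg_j^\top z+\mathbf 1_Tw\Big)dt+\sum_r\bar q_r\,dy_r+d\tilde B,$$
where $\tilde B$ is a Brownian motion with covariance $\sum_j\bar W_j\tilde q_j\tilde q_j^\top$.

The same identity shows that $\tilde B$ has zero covariation with the martingale part of $y$. In the doubled network it also has zero covariation with every event martingale of the true system. So $\tilde B$ is independent of $y$ under both $\mathbb Q$ and $\mathbb S$. These two laws thus share their conditional law given $y$, and (15) holds for the limits too.

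The likelihood ratio $d\mathbb P^\Omega/d\mathbb Q^\Omega$ involves only the class rates. By Lemma 3(b), including its moment bound,
$$D(\mathbb P^\Omega\|\mathbb Q^\Omega)=\sum_r\mathbb E\int_0^\tau\Omega\operatorname{kl}(\lambda_r(x),\bar\lambda_r)\,dt\ \longrightarrow\ \sum_r\mathbb E\int_0^\tau\frac{(\nabla\lambda_r(\bar x)^\top z)^2}{2\bar\lambda_r}\,dt. \tag{16}$$
By Girsanov's theorem, the right side equals $D(\mathbb P\|\mathbb Q)$.

Relative entropy is jointly lower semicontinuous under weak convergence. Each term on the right of (15) therefore has lower limit at least its counterpart in the limit system. By (16), their sum converges to the sum of these counterparts. Hence each term converges. ∎

Now let $\vartheta_\Omega$ be random, with $\theta_\Omega$ in a fixed ball. The ball is compact and metrisable in the weak topology. Suppose that $\theta_\Omega$ converges in law to $\theta$ in this topology. We have
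$$I(\vartheta_\Omega;y)=\mathbb ED(\mathsf P^\Omega_{\vartheta_\Omega}\|\mathsf Q^\Omega)-D(\mathbb E\mathsf P^\Omega_{\vartheta_\Omega}\|\mathsf Q^\Omega).$$
By (6), (15) and the bound on $\operatorname{kl}$, the divergences in the first term are uniformly bounded. That term converges, by Skorokhod representation and Lemma 5. The output mixtures converge weakly, so lower semicontinuity applies to the second term. Therefore
$$\limsup_{\Omega\to\infty}I(\vartheta_\Omega;y)\le I(\theta;y), \tag{17}$$
where the right side refers to system (5).

### 6.3 Inputs of large energy

**Lemma 6.** *Fix $\tau$ and $\mu>0$. There is $K_\mu$ such that, for all $\Omega$ and all laws of $\vartheta$,*
$$I(\vartheta;y)\le\tfrac\mu2\mathbb E\|\theta\|^2+K_\mu .$$

*Proof.* We use a reference law that estimates each intensity from the recent counts. Take $0<\eta<\min\{1,\min_r\bar\lambda_r/2\}$ and $\delta=\eta^2$. Put $\hat\lambda_r(t)=\bar\lambda_r$ for $t\le\delta$. For $t>\delta$, put
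$$\check\lambda_r(t)=\frac{N_r(t-)-N_r(t-\delta)}{\Omega\delta},\qquad\hat\lambda_r=\max\{\eta,\check\lambda_r\}.$$
Let $\hat{\mathsf Q}$ be the law with intensities $\Omega\hat\lambda_r$. It does not depend on $\vartheta$, so $I(\vartheta;y)\le\mathbb ED(\mathsf P^\Omega_\vartheta\|\hat{\mathsf Q})$.

Given the output history, the intensity of $N_r$ is the conditional mean of $\Omega\lambda_r(x)$. Convexity of $\operatorname{kl}$ therefore gives
$$D(\mathsf P^\Omega_\vartheta\|\hat{\mathsf Q})\le\sum_r\mathbb E\int_0^\tau\Omega(\lambda_r-\hat\lambda_r)^2/\hat\lambda_r\,dt. \tag{18}$$

Fix $\vartheta$ and put $E=1+\|\theta\|^2$. Constants may now depend on $\tau$, but not on $\eta$. From (6) and (7),
$$\mathbb E|z(t)|^2\le KE,\qquad\mathbb E|z(t)-z(t')|^2\le K(\delta E+1)\quad\text{for }|t-t'|\le\delta.$$
The interval $[0,\delta]$ contributes at most $K\delta E$ to (18).

For $t>\delta$, the estimate $\check\lambda_r$ is the average of $\lambda_r$ over the window plus a martingale increment. Since $\mathbb E\lambda_r\le K\sqrt E$, this increment has variance at most $K\sqrt E/(\Omega\delta)$. Since $\lambda_r$ is Lipschitz,
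$$\Omega\,\mathbb E(\lambda_r-\check\lambda_r)^2\le K(\delta E+\sqrt E/\delta).$$
Next, $|\lambda_r-\hat\lambda_r|\le|\lambda_r-\check\lambda_r|+\eta1_{\{\lambda_r<\eta\}}$. By Chebyshev's inequality, the event $\lambda_r<\eta$ has probability at most $KE/\Omega$.

Using $\hat\lambda_r\ge\eta$, we bound (18) by
$$K(\eta E+\eta^{-3}\sqrt E)\le2K\eta E+K\eta^{-7}.$$
Taking $\eta$ small proves the lemma. ∎

We now combine the two ranges. We claim that, for fixed $\tau$ and $\mu$ and all large $\Omega$, every law of $\vartheta$ satisfies
$$I(\vartheta;y)\le\mu\mathbb E\|\theta\|^2+\Delta_\tau+1. \tag{19}$$

Consider the ball $\|\theta\|^2\le2K_\mu/\mu$. For laws outside it, Lemma 6 gives $I\le\mu\mathbb E\|\theta\|^2$.

For laws on the ball, (19) holds for large $\Omega$ with $1/4$ in place of $1$. If not, we could extract a convergent sequence of violating laws. By (17) and weak lower semicontinuity of the norm, its limit would violate Lemma 4(a).

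For a general law, conditioning on membership of the ball costs at most $\log2<3/4$. This proves (19).

### 6.4 Proof of Theorem 1

*Converse.* Pad a code with $w=0$ and cut it into $M$ blocks of length $\tau$. Given $\vartheta_i$, the output increments $y^{(i)}$ of block $i$ are independent of the message and of the earlier output. Hence
$$I(\text{message};n_X)\le\sum_{i<M}I(\vartheta_i;y^{(i)}).$$
By (6), $\sum_{i<M}\mathbb E|z(i\tau)|^2\le K(|z(0)|^2+M+PM\tau)$, with $K$ independent of $\tau$. Apply (19) and Fano's inequality, and let $M\to\infty$. For all large $\Omega$,
$$C_\Omega(P)\le\mu P+\frac{\Delta_\tau+1+K\mu(1+P)}{\tau}.$$
Let $\Omega\to\infty$ and then $\tau\to\infty$. Minimising over $\mu$ and using (13) gives $\limsup C_\Omega\le\mathcal W(\Gamma,P)$.

*Achievability.* Take the code of Lemma 4(b). By (9), we may truncate its codewords to make them bounded while keeping the error below $\epsilon$. Then $u\ge0$ for large $\Omega$. Every $\mathsf P_\theta$ is absolutely continuous with respect to $\mathsf Q$, so we may also choose decoding sets with $\mathsf Q$-null boundaries.

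Form a block from a guard interval of length $\epsilon\tau$, on which $w=0$, followed by one codeword. Call block $i$ *bad* if its initial state $z_i$ has $|z_i|>\tau$, and *good* otherwise.

In system (5), for large $\tau$, the state after the guard of a good block is within $\epsilon$ of $\mathcal N(0,\Sigma)$ in total variation. By Lemma 3(b) and compactness, for all large $\Omega$, every good block of the discrete system has conditional error probability at most $3\epsilon$.

To count bad blocks, put $V_i=1+|z_i|^2/\tau$. By (6),
$$\mathbb E[V_{i+1}\mid\text{past}]\le K(e^{-\gamma\tau}V_i+1).$$
For some $K_1$ independent of $\tau$ and $\Omega$, the right side is at most $K_1V_i$ always, and at most $K_1V_i/\tau$ on bad blocks. Let $b_M$ count the bad blocks among the first $M$. Then $V_MK_1^{-M}\tau^{b_M}$ is a supermartingale, so
$$\Pr(b_M\ge\epsilon M)\le V_0(K_1\tau^{-\epsilon})^M.$$
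This tends to zero once $\tau^\epsilon>K_1$.

Applying Azuma's inequality to the good blocks, we find that at most $5\epsilon M$ blocks in all are decoded wrongly, with probability tending to one. This holds uniformly over the sequence of codewords sent.

Finally, use an outer code of minimum distance greater than $10\epsilon M$. By the Gilbert–Varshamov bound, the combined code can have rate at least
$$\frac{(1-10\epsilon)\mathsf r\tau-\log2}{(1+\epsilon)\tau}.$$
This can be made arbitrarily close to $\mathcal W(\Gamma,P)$. ∎

## 7 Comparing the receivers

### 7.1 RC, CD, CAT and CATREG

We match the four circuits as in [1]. They share the medium, $c$ and $k_-$, and CATREG has $k_0=k_-$. Each $k_+$ is chosen to give the same operating output $\bar x_X=\alpha$.

Put $J=k_-\alpha$. RC and CAT have uptake $0$, while CD and CATREG have uptake $J$. By (3), matching is possible exactly when $J<a$. The levels in the receiver voxel are then
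$$\ell_0=a/Y_0\ \text{ for RC and CAT},\qquad\ell_1=(a-J)/Y_0\ \text{ for CD and CATREG}.$$
In each case $k_+=J/\ell$.

**Theorem 2.** *For circuits matched in this way, in every medium of Section 2 and for all $0<J<a$ and $P>0$,*
$$C_G^{\rm CATREG}>C_G^{\rm CD}>C_G^{\rm RC}=C_G^{\rm CAT},$$
$$C_\infty^{\rm CD}>C_\infty^{\rm CATREG}>C_\infty^{\rm RC}=C_\infty^{\rm CAT}.$$
*In particular, CD has the strictly largest capacity $C_\Omega(P)$ of the four for all large $\Omega$.*

*Proof.* In both problems (8) we have $z_X=0$. The birth and death fluxes of $X$ therefore have a common value $\beta$. For $\Gamma$ we need $\beta=0$, while for $\Gamma_G$ it is free.

The death reaction costs $|\beta|^2/J$. The birth reaction gives $z_R=(\beta-\sqrt Jh_1)/k_+$. The circuit term in (10) is $0$ for RC and CAT, $-\beta$ for CD, and $-\sqrt Uh_3$ for CATREG. Here $h_1$ and $h_3$ belong to the birth and regulation reactions.

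Put $b_i=\ell_i^2|Y|^2/J$. Then (11) gives the following noise levels.

| Circuit | $\lvert F\rvert^2/\Gamma$ | $\lvert F\rvert^2/\Gamma_G$ |
|---|---|---|
| CD | $S_d(\ell_1)+b_1$ | $S_d(\ell_1)+2b_1+J+2\ell_1\operatorname{Re}Y$ |
| CATREG | $S_d(\ell_1)+b_1+J$ | $S_d(\ell_1)+2b_1+J$ |
| RC, CAT | $S_d(\ell_0)+b_0$ | $S_d(\ell_0)+2b_0$ |

By (2) and (4),
$$S_d(\ell_0)-S_d(\ell_1)=J\,\frac{2\operatorname{Re}Y-Y_0}{Y_0}\ge J,\qquad b_0-b_1=\frac{(\ell_0+\ell_1)|Y|^2}{Y_0}>\ell_1\operatorname{Re}Y .$$
The stated orders therefore hold for the gain-to-noise ratios wherever $F\ne0$, which excludes only finitely many frequencies.

Using the optimal spectrum of the weaker receiver on the stronger one gives strict inequalities for $\mathcal W$. Theorem 1 and Lemma 2 complete the proof. ∎

The table explains the reversal. CD and CATREG remove signalling molecules at the same mean rate. In CD, each removal appears as an upward step of $n_X$, so the decoder can correct for it. In CATREG, the removals leave no record and add the noise $J$. The Gaussian model discards CD's record when it merges births with deaths.

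### 7.2 The best circuit and the role of feedback

**Theorem 3.** *Fix the medium, $c$ and $P>0$.*

*(a) Among stable circuits with uptake $U\in[0,a)$ and sensing rate $k>0$, the maximum of $C_\infty(P)$ is $\mathcal W(\Gamma_{U,k},P)$. For any $\kappa>U/\ell$, it is attained by*
$$L\to L+X\ \ (kx_R),\qquad L\to2X\ \ (\min\{U,\kappa x_R\}),\qquad X\to\emptyset\ \ (k_-x_X), \tag{20}$$
*with the middle reaction omitted when $U=0$.*

*(b) The supremum of $C_\infty(P)$ over all stable circuits is*
$$\mathcal W\Big(\frac{|F|^2}{a-c|F|^2},P\Big).$$
*For any fixed $k>0$, circuit (20) approaches it as $U\uparrow a$.*

*(c) Suppose two stable circuits have the same jump vectors, operating point and mean rates $\bar W_j$, and their gradients $g_j$ differ only in the $X$ coordinate. Then they have the same $C_\infty$ and the same $C_G$.*

*Proof.* (a) The upper bound follows from Proposition 1 and Theorem 1. Circuit (20) has uptake $U$ and sensing rate $k$. Its reactions change $n_X$ by $1$, $2$ and $-1$, so equality holds in (12).

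It remains to check condition 3. The rate of the middle reaction is non-decreasing in $x_R$, so it can only decrease $(x_L-\bar x_L)^\top\Lambda_0f_L$. The drift $f_L$ of the medium does not involve $X$. Giving $X$ a small weight completes the Lyapunov function.

(b) By (2) and (4), the denominator in (12) exceeds $a-c|F|^2$. It decreases to this value as $\ell\downarrow0$. Apply monotone convergence.

(c) Both problems in (8) force $z_X=0$, so the $X$ coordinates of the gradients do not enter. ∎

Part (c) shows that the dependence of a reaction rate on $X$ changes signal and noise together, leaving their ratio fixed. CATREG improves on CAT because it drains the receiver voxel. A drain that records its events does better. Indeed, for any $k_0>0$, the calculation in Theorem 2 gives
$$|F|^2/\Gamma^{\rm CATREG}=|F|^2/\Gamma_{U,k}+U .$$
Thus CATREG is never optimal for its own uptake and sensing rate, whereas CD always is.

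The condition $k_0=k_-$ in Theorem 2 makes the two uptakes equal, and it cannot simply be dropped. If $J\le a/3$ and $k_0\alpha\uparrow a$, the noise level of CATREG decreases to $2a-c|F|^2$. This is below the level of CD, since then $b_1\ge(a-J)^2/J>a$.

### 7.3 Numerical examples

By (2), every ratio in Section 7.1 is largest at $\omega=0$. Hence $\mathcal W(\Gamma,P)\sim P\,\Gamma(0)/2$ as $P\to0$. Put $\rho=J/a$. Each low-power capacity is asymptotic to $PF_0/(2c)$ divided by the corresponding entry below.

| Circuit | For $C_\infty$ | For $C_G$ |
|---|---|---|
| CD | $1/\rho-F_0$ | $2/\rho-F_0$ |
| CATREG | $1/\rho-F_0+\rho$ | $2/\rho-F_0-2+2\rho$ |
| RC, CAT | $1/\rho-F_0+2$ | $2/\rho-F_0+2$ |

For $F_0=0.1$ and $\rho=0.5$, the Gaussian formula puts CATREG about 34% above CD. The limiting capacity puts CD about 26% above CATREG. As $F_0$ and $\rho$ tend to $1$, the low-power ratio $C_\infty^{\rm CD}/C_\infty^{\rm CATREG}$ tends to infinity. Choosing the receiver by the Gaussian bound can therefore lose an arbitrarily large factor.

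### 7.4 IFF receivers

The mean response of IFF can be band-pass [1]. In (8), cancelling the birth flux of $X$ costs $k_1|z_R|^2/\ell$. Cancelling the total death flux requires
$$k_3z_V+\sqrt{\bar W_3}h_3+\sqrt{\bar W_5}h_5=0,\qquad(s+k_4)z_V=k_2z_R+\sqrt{k_2\ell}\,(h_2-h_4),$$
where $\bar W_3+\bar W_5=k_1\ell$. By (11), $\Gamma$ equals the right side of (12) with $U=0$ and with $k$ replaced by
$$k(\omega)=k_1+\frac{k_2^2}{2k_2+k_1(\omega^2+k_4^2)/k_3^2}.$$
This is largest at $\omega=0$, so by (2) the same is true of $\Gamma$, in every medium. A slow signal can nearly cancel in the mean output while remaining visible in the birth and death rates.

## 8 Related work

The model, the five circuits and the matching rule come from [1]. The means and variances of RC and CAT are compared in [2], and Gaussian capacity is used to assess enzymatic receivers in [3]. Gaussian information rates for reaction networks were developed by Tostevin and ten Wolde [4]. De Ronde, Tostevin and ten Wolde [5] studied feedback in that framework. The cancellation behind the $C_G$ part of Theorem 3(c) is familiar from that work.

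The closest earlier results concern the failure of the Gaussian rate at large copy numbers. Moor and Zechner [6] found the discrepancy by approximating the filtering equation. Moor et al. [7] traced it to the merging of reaction channels and proposed a reaction-based Gaussian approximation. Reinhardt et al. [8] compared the approximations with exact Monte Carlo computation. The idea of keeping births and deaths separate in (5) belongs to this line of work.

Those papers evaluate mutual information for prescribed input processes. Theorem 1 concerns operational capacity. Its converse covers all inputs that meet the power constraint, with code length tending to infinity before system size. We know of no earlier theorem of this kind for these networks, nor of the rankings in Theorem 2.

Diffusion noise in chemical sensing goes back to Berg and Purcell [9]. Bialek and Setayeshgar [10] treated it by the fluctuation–dissipation theorem, and Lemma 1 is a relation of that type for a driven medium. Endres and Wingreen showed the advantage of absorbing over monitoring [11], and of using binding events rather than occupancy [12], for estimating static concentrations or gradients. These ideas anticipate the mechanism in Section 7 and the absorbing limit in Theorem 3(b).

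Our proof uses Kurtz's central limit theorem [13], Gaussian water-filling [14] and standard code concatenation. Convergence of conditional laws under weak limits has been studied through changes of measure, for example by Goggin [17]. Lemma 5 also uses a reference measure, but obtains the required entropy limit from the chain rule.

## 9 Conclusions and future work

We have determined the Shannon capacity of stable molecular circuit receivers in the many-molecule limit, at power proportional to system size. Under the matching conditions of [1], the Gaussian bound reverses the two best receivers in every medium of our model. In this limit, the value of the regulation in CATREG lies in removing signalling molecules, and a circuit that records each removal does better.

We have not obtained a rate of convergence, so we do not know how large $\Omega$ must be for the ranking to hold, or whether RC and CAT differ at finite $\Omega$. Our decoder also resolves every change in the output count. It would be useful to find the time resolution at which the order of CD and CATREG changes.
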